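# The cost of computing an inf-sharp saddle point from a distant starting point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the number of oracle calls that a deterministic proximal method needs to compute an exact saddle point of an inf-sharp, weakly convex Lagrangian. If $\mu$ is the sharpness constant, $\rho$ the modulus of weak convexity, $\ell$ a bound on the coupling operator and $R$ a bound on the initial distance, this number is of order
$$1+\frac{\ell R}{\mu}+\Big(\frac{\ell\,(R-2\mu/\rho)_+}{\mu}\Big)^2 .$$
Thus nonconvexity costs only a constant factor up to the radius $2\mu/\rho$, and beyond it the additional cost is quadratic in the excess distance. The set of saddle points may be unbounded and nonconvex.

## 1. Introduction

This paper concerns the saddle point problem
$$\min_{x\in X}\max_{y\in Y}\ \mathcal L(x,y):=f(x)+\langle Lx,y\rangle-g^*(y).\tag{1}$$
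Here $X,Y$ are Hilbert spaces, $f$ is $\rho$-weakly convex, $g$ is proper lsc convex, and $L$ is linear with $\|L\|\le\ell$. It is the Lagrangian form of the minimization of $f+g\circ L$.

For convex $f$, a standard method is that of Chambolle and Pock (2011). For weakly convex $f$ and smooth $g$, convergence of its bounded iterates to critical points is studied by Shumaylov et al. (2024) and Tapia-Riera et al. (2026). Evens et al. (2023) obtain convergence under a weak Minty condition. Bednarczuk and Tran (2026) prove asymptotic convergence of an abstract convex variant, under conditions on an auxiliary sequence of curvature coefficients.

Bednarczuk, Tran and Syga (2024) introduced *inf-sharpness*, a linear growth condition with constant $\mu$ on a modified duality gap. They proved that it gives linear convergence to a saddle point from nearby starting points. Their radius of convergence is at most $2\mu/\max\{\rho,\|L\|\}$ (Remark 1). The quantity $2\mu/\rho$ also appears in Davis et al. (2018), as the distance from the minimizers within which a sharp weakly convex function has no other stationary point.

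Inf-sharpness is a global assumption, while the conclusion drawn from it is local. We therefore ask whether a saddle point can be computed from any distance $R$, and at what cost.

Our main result is that the optimal number of oracle calls (Definition 2) satisfies
$$N(\ell,\rho,\mu,R)\ \asymp\ 1+\frac{\ell R}{\mu}+\Big(\frac{\ell\,(R-2\mu/\rho)_+}{\mu}\Big)^2\tag{2}$$
for all values of the parameters, with absolute constants (Theorems 2 and 3). We also give a two-line algorithm that terminates from every starting point without any weak convexity (Theorem 1). It is optimal for $R\ge4\mu/\rho$.

These results use exact proximal steps of $f$ with stepsizes larger than $1/\rho$. Such steps reduce to scalar problems when $f$ is separable or radial, and they cannot be avoided (Remark 2).

Tight bounds are known for convex-concave bilinear problems (Ouyang and Xu, 2021; Zhang et al., 2022) and for approximate stationarity in smooth nonconvex-concave problems (Pan et al., 2026). The term $\ell R/\mu$ in (2) is the analogue of the bound of Zhang et al., and our convex example adapts their construction. To our knowledge, global finite termination under inf-sharpness and the sharp dependence on $\rho$ are new.

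Section 2 fixes the model. Sections 3 and 4 analyze long and short primal steps, and Section 5 combines them to prove the upper bound. Section 6 gives the examples that prove the lower bound.

## 2. Preliminaries

Throughout, $f:X\to(-\infty,+\infty]$ is proper and lsc for the weak topology. In finite dimension this is ordinary lower semicontinuity. We write $\iota_K$ for the indicator function of $K$, and
$$\operatorname{prox}_{\sigma f}(w)=\operatorname*{argmin}_{x}\Big\{f(x)+\frac1{2\sigma}\|x-w\|^2\Big\},\qquad\sigma>0 .$$
The function $f$ is $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|^2$ is convex. We then call a step *short* if $\sigma\rho<1$, and *long* otherwise. For a short step, strong convexity shows that $x=\operatorname{prox}_{\sigma f}(w)$ is unique and
$$(\forall x'\in X)\qquad f(x')\ge f(x)+\tfrac1\sigma\langle w-x,x'-x\rangle-\tfrac\rho2\|x'-x\|^2 .\tag{3}$$

Let $S$ be the set of saddle points, that is, of pairs $(\bar x,\bar y)\in\operatorname{dom}f\times\operatorname{dom}g^*$ with $\mathcal L(\bar x,y)\le\mathcal L(\bar x,\bar y)\le\mathcal L(x,\bar y)$ for all $x,y$. We assume $S\ne\emptyset$. Then $f$ has a continuous affine minorant, so $\operatorname{prox}_{\sigma f}(w)\neq\emptyset$ for every $\sigma$.

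By the usual interchange argument, $\mathcal L$ has a constant value $v$ on $S$, and $S=S_P\times S_D$ with
$$S_P=\{x:\sup\nolimits_y\mathcal L(x,y)\le v\},\qquad S_D=\{y:\inf\nolimits_x\mathcal L(x,y)\ge v\}.$$
The set $S_P$ is weakly closed and $S_D$ is closed and convex, so both admit nearest points. We denote the distances to them by $d_P$ and $d_D$.

**Definition 1** (Bednarczuk, Tran and Syga, 2024). The Lagrangian is *inf-sharp* with constant $\mu>0$ if, for all $(x,y)$,
$$\inf_{(\bar x,\bar y)\in S}\{\mathcal L(x,\bar y)-\mathcal L(\bar x,y)\}\ge\mu\operatorname{dist}((x,y),S).$$

Inf-sharpness is equivalent to the requirement that, for all $(\bar x,\bar y)\in S$ and all $x,y$,
$$\mathcal L(x,\bar y)\ge v+\mu\,d_P(x),\qquad \mathcal L(\bar x,y)\le v-\mu\,d_D(y).\tag{4}$$
Indeed, the definition at $(x,\bar y)$ and $(\bar x,y)$ gives (4), and subtracting the two inequalities gives the converse.

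**Example 1.** The Lagrangian $2|x|+|x^2-1|+xy-|y|$ on $\mathbb R^2$ satisfies (4) with $S=\{(0,0)\}$ and $\mu=1$, and it has $\rho=2$. The point $(1,0)$ lies at distance $2\mu/\rho$ from $S$. It is a fixed point of the Chambolle–Pock iteration for all short steps.

**Definition 2.** Let $\ell,\mu,R>0$ and $\rho\ge0$, with the convention $2\mu/0=+\infty$. The class $\mathcal P(\ell,\rho,\mu,R)$ consists of the problems (1), with a starting point $(x_0,y_0)$, such that $f$ is $\rho$-weakly convex, $\|L\|\le\ell$, $\mathcal L$ is inf-sharp with constant $\mu$, and $\operatorname{dist}((x_0,y_0),S)\le R$.

A *method* is a deterministic procedure that knows these four parameters and $(x_0,y_0)$. In one *call* it chooses a point $w$ and a stepsize, and asks for one of
$$f(w),\quad g^*(w),\quad Lw,\quad L^*w,\quad\operatorname{prox}_{\tau g^*}(w),\quad\text{an element of }\operatorname{prox}_{\sigma f}(w).$$
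We denote by $N(\ell,\rho,\mu,R)$ the least number of calls with which some method returns a point of $S$ on every problem of the class.

The next lemma is standard. Part (ii) underlies the finite termination of the proximal point algorithm (Ferris, 1991).

**Lemma 1.** *Let $F$ be proper lsc with $F\ge\min F+\mu d$, where $d$ is the distance to $\operatorname{argmin}F\neq\emptyset$, and let $s>0$.*

(i) *For all $x,c$, we have $F(x)+\frac1{2s}\|x-c\|^2\ge\min F+\frac1{2s}\min\{d(c),s\mu\}^2$.*

(ii) *If $F$ is convex, then $d(\operatorname{prox}_{sF}(c))\le(d(c)-s\mu)_+$.*

**Proof.** Put $m=\min\{d(c),s\mu\}$. Then $\|x-c\|^2\ge2m\|x-c\|-m^2\ge m^2-2m\,d(x)$, which gives (i).

For (ii), let $x=\operatorname{prox}_{sF}(c)$ with $d(x)>0$. Put $\xi=(c-x)/s\in\partial F(x)$, and let $\bar x$ be the minimizer nearest to $c$. Convexity gives $\langle\xi,x-x'\rangle\ge\mu d(x)$ for every minimizer $x'$, so $\|\xi\|\ge\mu$. Hence $d(c)^2=\|x-\bar x+s\xi\|^2\ge(d(x)+s\mu)^2$. ∎

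**Lemma 2.** *In $\mathcal P(\ell,\rho,\mu,R)$, four calls decide whether a given pair $(x,y)$ lies in $S$.*

**Proof.** Put $\sigma=(\|x-x_0\|+R)/\mu\ge d_P(x)/\mu$. We test whether the calls $\operatorname{prox}_{\sigma f}(x-\sigma L^*y)$ and $\operatorname{prox}_{g^*}(y+Lx)$ return $x$ and $y$. At a saddle point these are the only possible answers. Conversely, suppose the test is passed, and let $\bar x\in S_P$ be nearest to $x$. By (4),
$$v+\mu d_P(x)\le\mathcal L(x,\bar y)\le\mathcal L(x,y)\le\mathcal L(\bar x,y)+\frac{d_P(x)^2}{2\sigma}\le v-\mu d_D(y)+\frac\mu2d_P(x).$$
So both distances vanish. ∎

## 3. Primal-dual algorithm with long primal steps

In this section $\mathcal L$ is inf-sharp, but $f$ need not be weakly convex. We apply Uzawa's iteration to a Lagrangian regularized around a fixed anchor. For convex problems, the exactness of such a regularization goes back to Mangasarian and Meyer (1979).

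**Algorithm 1.** Take $y_0\in Y$ and an anchor $a\in X$ with $d_P(a)\le r$, where $r>0$. Set $\sigma\ge8r/\mu$ and $\tau=1/(3\sigma\ell^2)$. For $n\ge0$,
$$x_{n+1}\in\operatorname{prox}_{\sigma f}(a-\sigma L^*y_n),\qquad y_{n+1}=\operatorname{prox}_{\tau g^*}(y_n+\tau Lx_{n+1}).$$

The primal iterate may jump, but sharpness absorbs the effect of each jump on the dual iterate.

**Proposition 1.** *Put $v_n=\mathcal L(x_{n+1},y_{n+1})-\frac1{2\tau}\|y_{n+1}-y_n\|^2$. For all $n\ge0$,*
$$d_D(y_{n+1})^2\le d_D(y_n)^2-\tau\mu\,d_P(x_{n+1}),\qquad d_D(y_{n+1})\le(d_D(y_n)-\tau\mu)_+,\tag{5}$$
$$v-\frac{d_D(y_n)^2-d_D(y_{n+1})^2}{2\tau}\le v_n\le v+\frac{r^2}\sigma .\tag{6}$$

**Proof.** Write $x=x_{n+1}$, $t=\|x-a\|$ and $d=d_P(x)$, and let $\bar y\in S_D$ be nearest to $y_n$. For $\bar x\in S_P$ put $p=L(x-\bar x)$. The minimality of $x$ gives
$$f(x)-f(\bar x)+\langle p,y_n\rangle\le\frac{\|\bar x-a\|^2-t^2}{2\sigma},\tag{7}$$
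while (4) gives $f(x)-f(\bar x)+\langle p,\bar y\rangle\ge\mu d$. Subtracting and expanding $\|y_n+\tau p-\bar y\|^2$, we get
$$d_D(y_n+\tau p)^2\le d_D(y_n)^2-2\tau\mu d+\frac\tau\sigma Q,\qquad Q:=\|\bar x-a\|^2-t^2+\tfrac13\|x-\bar x\|^2 .$$
If $\bar x$ is nearest to $a$, then
$$Q\le r^2-t^2+\tfrac13(t+r)^2=\tfrac23(t+r)(2r-t)\le\tfrac32r^2 .\tag{8}$$
When $t\ge2r$, this choice gives $Q\le0$. When $t<2r$, we take $\bar x$ nearest to $x$ instead. Then $d\le3r$ and
$$Q\le(t+d)^2-t^2+\tfrac13d^2\le8rd\le\sigma\mu d .$$
In both cases $d_D(y_n+\tau p)^2\le d_D(y_n)^2-\tau\mu d$. Moreover $y_{n+1}=\operatorname{prox}_{\tau F}(y_n+\tau p)$ for $F=-\mathcal L(\bar x,\cdot)$. By (4), Lemma 1(ii) applies to $F$, and (5) follows.

The number $v_n$ is the maximum of the strongly concave function $\mathcal L(x,\cdot)-\frac1{2\tau}\|\cdot-y_n\|^2$. Therefore
$$v_n\ge\mathcal L(x,\bar y)-\tfrac1{2\tau}\|\bar y-y_n\|^2+\tfrac1{2\tau}\|\bar y-y_{n+1}\|^2,$$
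which gives the first inequality of (6). For the second, take $\bar x$ nearest to $a$. From (7) and $\langle p,y_{n+1}-y_n\rangle\le\frac\tau2\|p\|^2+\frac1{2\tau}\|y_{n+1}-y_n\|^2$ we obtain $v_n\le\mathcal L(\bar x,y_{n+1})+Q/(2\sigma)$. Now use (8). ∎

**Theorem 1.** *The iterates of Algorithm 1 satisfy $(x_n,y_n)\in S$ for all $n\ge\lceil3\sigma\ell^2d_D(y_0)/\mu\rceil+1$. In particular, if $\operatorname{dist}((x_0,y_0),S)\le R$, the choice $a=x_0$, $\sigma=8R/\mu$ gives a saddle point after $\lceil24\ell^2R^2/\mu^2\rceil+1$ iterations.*

**Proof.** The second inequality in (5) gives $y_n\in S_D$ for $n\ge d_D(y_0)/(\tau\mu)$. The first then gives $x_{n+1}\in S_P$. ∎

**Remark 1.** In Theorems 2 and 3 of Bednarczuk, Tran and Syga (2024), the radius has the form $\mu/(\Lambda-A)$ with $\Lambda=\max\{\frac1{2\sigma},\frac1{2\tau}\}$. Their constant satisfies $A\le\Lambda-\rho/2$ and $A\le(1-\sqrt{\sigma\tau}\|L\|)\Lambda$. So the radius is at most $2\mu/\max\{\rho,\|L\|\}$. In that range, with $\ell=\|L\|$, the right side of (2) is at most $3$.

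## 4. Primal-dual algorithms with short primal steps

Let $\rho>0$ and $R_*=2\mu/\rho$. Replacing $\mathcal L(x,y)$ by $\mathcal L(R_*x,R_*y)/(\mu R_*)$ changes $(\ell,\rho,\mu,R)$ into $(\ell R_*/\mu,\,2,\,1,\,R/R_*)$ and preserves both sides of (2). In Sections 4 and 5 we therefore normalize
$$\mu=1,\qquad\rho=2,$$
so that the critical radius is $1$. All constants in $O(\cdot)$ are absolute.

### 4.1. Accelerated dual updates

For a center $c\in X$, put $\mathcal L_c(x,y)=\mathcal L(x,y)+2\|x-c\|^2$ and $q_c(y)=\min_x\mathcal L_c(x,y)$. One value of $q_c$ costs four calls. By (4) and Lemma 1(i), for all $y\in Y$ and $\bar y\in S_D$,
$$q_c(y)\le v+2d_P(c)^2-d_D(y),\qquad q_c(\bar y)\ge v+2\min\{d_P(c),\tfrac14\}^2.\tag{9}$$
We maximize $q_c$ by the accelerated scheme of Auslender and Teboulle (2006) and Tseng (2008). Its estimate is known, and we prove it in the form needed below.

**Algorithm 2.** Take $c\in X$ and $u_0=y_0\in Y$. For $n\ge1$, with $a_n=n/\ell^2$ and $\alpha_n=2/(n+1)$,
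$$\begin{aligned}w_n&=(1-\alpha_n)y_{n-1}+\alpha_nu_{n-1},&\xi_n&=\operatorname{prox}_{f/4}(c-\tfrac14L^*w_n),\\ u_n&=\operatorname{prox}_{a_ng^*}(u_{n-1}+a_nL\xi_n),&y_n&=(1-\alpha_n)y_{n-1}+\alpha_nu_n.\end{aligned}$$

**Proposition 2.** *Let $\bar y\in S_D$ be nearest to $y_0$. For all $n\ge1$,*
$$\frac{n(n+1)}{\ell^2}\big(q_c(\bar y)-q_c(y_n)\big)+d_D(u_n)^2\le d_D(y_0)^2.\tag{10}$$

**Proof.** The point $\xi_n$ minimizes the $2$-strongly convex function $f+\langle L\,\cdot,w_n\rangle+2\|\cdot-c\|^2$. So, for all $x$,
$$\mathcal L_c(x,y_n)\ge\mathcal L_c(\xi_n,y_n)+\|x-\xi_n\|^2+\langle L(x-\xi_n),y_n-w_n\rangle\ge\mathcal L_c(\xi_n,y_n)-\frac{\ell^2\alpha_n^2}4\|u_n-u_{n-1}\|^2 .$$
Put $A_n=n(n+1)/(2\ell^2)$, so that $A_n=A_{n-1}+a_n$, $\alpha_n=a_n/A_n$ and $A_n\ell^2\alpha_n^2\le2$. The concavity of $\mathcal L_c(\xi_n,\cdot)$, followed by the optimality of $u_n$, gives
$$\begin{aligned}A_nq_c(y_n)&\ge A_{n-1}q_c(y_{n-1})+a_n\mathcal L_c(\xi_n,u_n)-\tfrac12\|u_n-u_{n-1}\|^2\\&\ge A_{n-1}q_c(y_{n-1})+a_nq_c(\bar y)-\tfrac12\|\bar y-u_{n-1}\|^2+\tfrac12\|\bar y-u_n\|^2 .\end{aligned}$$
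For $n=1$ the term with $A_0$ is absent. Summation gives (10). ∎

Restarts (see Roulet and d'Aspremont, 2017) now finish the computation from any good center.

**Corollary 1.** *Given $c$, $y_0$ and $\eta>0$, there is a procedure that always stops after $O(1+\ell\sqrt\eta)$ calls, and that returns a saddle point if $d_P(c)\le\frac14$ and $d_D(y_0)\le\eta$.*

**Proof.** Under these hypotheses, (9) and (10) give $d_D(y_n)\le\ell^2\eta^2/n^2$. While $\ell^2\eta>1$, run $n=\lceil2\ell\sqrt\eta\,\rceil$ iterations, then restart from $y_n$ with $\eta/4$ in place of $\eta$. This takes at most $6\ell\sqrt\eta$ iterations in total. Finally, run seven iterations of Algorithm 1 with anchor $c$ and $\sigma=2$, and apply Theorem 1. ∎

### 4.2. An alternative near the critical radius

Suppose that $d_P(x_0)$ is at most slightly larger than $1$. We show that short steps either produce a good center or halve the bound on the dual distance. We use the forward-backward-forward scheme of Tseng (2000), with a dual regularization and unequal stepsizes.

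**Algorithm 3.** Take $(x_0,y_0)$ and $\eta\in(0,2]$. Set
$$\delta=\frac\eta{256},\quad\omega=\frac\delta{\eta^2},\quad m=\Big\lceil\ell\sqrt{2/\omega}+\frac{196}\delta\Big\rceil,\quad\sigma=\frac1m,\quad\tau=\frac\sigma\omega,\quad h=g^*+\frac\omega2\|\cdot-y_0\|^2 .$$
For $0\le n<T:=m+\lceil8m\ln(1/\delta)\rceil$,
$$\begin{aligned}\tilde x_n&=\operatorname{prox}_{\sigma f}(x_n-\sigma L^*y_n),&\tilde y_n&=\operatorname{prox}_{\tau h}(y_n+\tau Lx_n),\\x_{n+1}&=\tilde x_n-\sigma L^*(\tilde y_n-y_n),&y_{n+1}&=\tilde y_n+\tau L(\tilde x_n-x_n).\end{aligned}$$
Return $c=x_T$ and $\hat y=\frac1m\sum_{n<m}\tilde y_n$.

A proximal step of $h$ reduces to one of $g^*$. The total cost is therefore $O\big((\ell\sqrt\eta+1/\eta)\ln(256/\eta)\big)$.

**Proposition 3.** *If $d_P(x_0)^2\le1+\eta/256$ and $d_D(y_0)\le\eta$, then $d_P(c)\le\frac14$ or $d_D(\hat y)\le\eta/2$.*

**Proof.** Let $\bar y\in S_D$ be nearest to $y_0$, and put $E_n=d_P(x_n)^2+\omega\|y_n-\bar y\|^2$. We first show that $E_n\le2$ implies
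$$E_{n+1}\le E_n+\sigma\big(E_n^2-E_n+2\delta-2d_D(\tilde y_n)\big).\tag{11}$$

Equip $X\times Y$ with the norm $|(x,y)|^2=\|x\|^2+\omega\|y\|^2$ and its inner product $\langle\cdot,\cdot\rangle_\omega$. Let $\bar x\in S_P$ be nearest to $x_n$. Write $z_n=(x_n,y_n)$, $\tilde z=(\tilde x_n,\tilde y_n)$, $\bar z=(\bar x,\bar y)$ and $\Delta=|z_n-\tilde z|$. Since $|z_{n+1}-\tilde z|^2\le\sigma\tau\ell^2\Delta^2\le\Delta^2/2$,
$$E_{n+1}\le|z_{n+1}-\bar z|^2\le E_n-\tfrac12\Delta^2-2\langle z_n-z_{n+1},\tilde z-\bar z\rangle_\omega .$$
By (3), the convexity of $g^*$ and $\omega\tau=\sigma$,
$$\tfrac1\sigma\langle z_n-z_{n+1},\tilde z-\bar z\rangle_\omega\ge\mathcal L(\tilde x_n,\bar y)-\mathcal L(\bar x,\tilde y_n)-\|\tilde x_n-\bar x\|^2+\omega\langle\tilde y_n-y_0,\tilde y_n-\bar y\rangle .$$
The last term is at least $\frac12(\omega\|\tilde y_n-\bar y\|^2-\delta)$. With (4), we obtain
$$E_{n+1}\le E_n-\tfrac12\Delta^2-\sigma\big(\Gamma+2d_D(\tilde y_n)-\delta\big),\qquad\Gamma:=2d_P(\tilde x_n)-2\|\tilde x_n-\bar x\|^2+\omega\|\tilde y_n-\bar y\|^2 .$$
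Put $P=d_P(x_n)\le2$ and $W=\sqrt\omega\|y_n-\bar y\|\le2$. Using $2P-2P^2=P^2-P^4+P(1-P)^2(2+P)$, we find
$$\Gamma\ge2(P-\Delta)-2(P+\Delta)^2+W^2-2W\Delta\ge E_n-E_n^2-14\Delta-2\Delta^2 .$$
Since $\sigma\le\delta/196\le1/8$, we have $-\frac12\Delta^2+\sigma(14\Delta+2\Delta^2)\le196\sigma^2\le\sigma\delta$. This proves (11).

Next put $s_n=(E_n-1)_++\delta$, so that $s_0\le3\delta$. If $E_n\le2$, then $E_n^2-E_n+2\delta\le2s_n$, and (11) gives $s_{n+1}\le(1+2/m)s_n$. As $\delta\le1/128$, induction yields $s_n\le23\delta$ and $E_n\le2$ for $n\le m$. Summing (11) and using the convexity of $d_D$,
$$E_m+2d_D(\hat y)\le1+48\delta .$$

Suppose that $d_D(\hat y)>\eta/2=128\delta$. Then $E_m\le1-8\delta$. The function $G(E)=E+\sigma(E^2-E+2\delta)$ is increasing on $[0,1]$, and on $I=[8\delta,1-8\delta]$ it satisfies $G(E)\le E-\frac\sigma2E(1-E)$. By (11), the sequence $(E_n)_{n\ge m}$ stays in $[0,1-8\delta]$, and it never leaves $[0,8\delta]$ once it is there.

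While $E_n\in I$, the ratio $E_n/(1-E_n)$ lies in $(\delta,1/\delta)$, and one iteration multiplies it by at most
$$\frac{1-\frac\sigma2(1-E_n)}{1+\frac\sigma2E_n}\le1-\frac\sigma4 .$$
Since $(1-\sigma/4)^{T-m}\le\delta^2$, we conclude that $d_P(c)^2\le E_T\le8\delta\le1/16$. ∎

## 5. Combination of long and short steps

If $d_D(y_0)\le\eta$, then by (5) only $O(\ell^2\eta^2)$ primal iterates of Algorithm 1 are far from $S_P$. We have to identify a good one. Averaging does not help, because $S_P$ may be nonconvex, and applying Corollary 1 to each iterate is too expensive. We use instead a test whose cost, when it fails, is repaid by dual progress.

**Proposition 4.** *If $d_P(x_0)\le2$ and $d_D(y_0)\le\eta$, then a point $c$ with $d_P(c)\le\frac14$ can be found with $O(1+\ell^2\eta^2)$ calls.*

**Proof.** Let $\gamma=1/48$. We use Algorithm 1 with anchor $x_0$, $r=2$, $\sigma=192$ and $\tau=1/(576\ell^2)$. First run $\lceil\eta^2/(2\tau\gamma)\rceil$ iterations from $y_0$, and let $\hat v$ be the mean of the numbers $v_n$. By (6), $|\hat v-v|\le\gamma$. Define the levels
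$$\theta_j=\hat v+(4-2^{1-j})\gamma\in[v+\gamma,\ v+5\gamma),\qquad j\ge0,$$
and let $J\ge0$ be the least integer with $\ell^2\eta^2\le4^J\gamma$.

We proceed in rounds, keeping a dual point $w$ with $d_D(w)\le\eta$. Initially $w=y_0$. A round has two steps.

1. Perform one iteration of Algorithm 1 from $w$, and call the result $(c,w^+)$.
2. Run Algorithm 2 with center $c$ from $w$, with iterates $u_n,y_n$. For $j=0,\dots,J$ in turn, check whether $q_c(y_{2^j})\le\theta_j$. Reject $c$ at the first failure, and accept it if there is none.

Let $\bar y\in S_D$ be nearest to $w$. If $c$ is accepted, (10) gives $q_c(\bar y)\le\theta_J+\gamma<v+\frac18$. Hence $d_P(c)<\frac14$ by (9). This round costs $O(2^J)=O(1+\ell\eta)$ calls.

Suppose that $c$ is rejected at level $j$. The round costs $O(2^j)$ calls, and the first inequality in (9) gives $v+2d_P(c)^2>\theta_j$.

If $j=0$, this implies $d_P(c)>1/10$. We replace $w$ by $w^+$. By (5), $d_D(w)^2$ decreases by at least $\tau/10$.

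If $j\ge1$, then since also $v+\frac18>\theta_j$, the second inequality in (9) gives $q_c(\bar y)>\theta_j$. For $n=2^{j-1}$ the check was passed, so
$$q_c(\bar y)-q_c(y_n)>\theta_j-\theta_{j-1}=\gamma/n .$$
We replace $w$ by $u_n$. By (10), $d_D(w)^2$ decreases by at least $\gamma n/\ell^2$.

In both cases the decrease is at least $2^j/(5760\ell^2)$. The decreases sum to at most $\eta^2$. So there are finitely many rejections, and their total cost is $O(\ell^2\eta^2)$. ∎

We can now prove the upper bound, which we state without normalization.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $\ell,\mu,R>0$ and $\rho\ge0$,*
$$N(\ell,\rho,\mu,R)\le C\Big[1+\frac{\ell R}\mu+\Big(\frac{\ell(R-2\mu/\rho)_+}\mu\Big)^2\Big].$$

**Proof.** Replacing $\rho$ by $\max\{\rho,2\mu/R\}$ enlarges the class and leaves the bound unchanged. After normalization, $R=1+\varepsilon$ with $\varepsilon\ge0$. If $\varepsilon\ge1$ or $\ell\le1$, Theorem 1 suffices.

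Otherwise we must prove the bound $O(\ell+\ell^2\varepsilon^2)$. Increasing $\varepsilon$ to $\ell^{-1/2}$ if necessary at most doubles this quantity, so we assume $\ell^{-1/2}\le\varepsilon<1$.

Start with $y=y_0$ and $\eta=2$. While $\eta\ge768\varepsilon$, do the following.

1. Run Algorithm 3 from $(x_0,y)$ with parameter $\eta$, obtaining $c$ and $\hat y$.
2. Apply Corollary 1 to $(c,y,\eta)$ and test the output by Lemma 2. Stop if it is a saddle point.
3. Otherwise replace $(y,\eta)$ by $(\hat y,\eta/2)$.

The inequality $d_D(y)\le\eta$ is preserved. Indeed, $d_P(x_0)^2\le1+3\varepsilon\le1+\eta/256$, so Proposition 3 applies. Step 3 is reached only if $d_P(c)>\frac14$, and then $d_D(\hat y)\le\eta/2$.

In the loop $\eta\ge\ell^{-1/2}$, and so $1/\eta\le\ell\sqrt\eta$. One pass therefore costs $O(\ell\sqrt\eta\ln(256/\eta))$ calls. The sum over $\eta=2,1,\frac12,\dots$ is $O(\ell)$.

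If the loop ends without a saddle point, then $d_D(y)\le\eta\le\min\{2,768\varepsilon\}$. Proposition 4 gives a center with $d_P(c)\le\frac14$ in $O(1+\ell^2\varepsilon^2)$ calls. Corollary 1 then gives a saddle point in $O(\ell)$ calls. ∎

## 6. Worst-case examples

We return to general $\mu$ and $\rho$. Let $X=Y$ have an orthonormal basis $(e_k)_{k\ge1}$, and let $(x_0,y_0)=(0,0)$. Put $V_n=\operatorname{span}\{e_1,\dots,e_n\}$ and $V_0=\{0\}$.

**Definition 3.** A problem in $\mathcal P(\ell,\rho,\mu,R)$ is a *chain of length $M$* if:

(a) it has a unique saddle point $(\bar x,\bar y)$, and $\operatorname{dist}(\bar x,V_M)\ge R/3$;

(b) for $0\le n<M$ and $w\in V_n$, the vectors $Lw$, $L^*w$ and all proximal points of $f$ and $g^*$ at $w$, for all stepsizes, lie in $V_{n+1}$.

The next lemma is the resisting oracle argument of Nemirovski and Yudin (1983); see also Zhang et al. (2022).

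**Lemma 3.** *Suppose the class contains a chain of length $M$. Then every method using at most $M$ calls returns, on some problem of the class, a point at distance at least $R/3$ from $S$.*

**Proof.** For an orthonormal sequence $(\phi_k)$, let $U$ be the linear isometry with $Ue_k=\phi_k$. Replace $L$ by $ULU^*$. Replace $f$ and $g^*$ by $f\circ U^*$ and $g^*\circ U^*$ on the range of $U$, and by $+\infty$ elsewhere. The new problem is in the class and has the unique saddle point $(U\bar x,U\bar y)$. Its vector answers at $w$ are the images under $U$ of the original answers at $U^*w$.

We choose the sequence during the run. After the $k$-th query point $w_k$ is announced, take a unit vector $\phi_k$ orthogonal to $\phi_1,\dots,\phi_{k-1}$ and $w_1,\dots,w_k$. All later vectors will also be orthogonal to $w_k$, so $U^*w_k\in V_{k-1}$. By (b), the answer is determined by $w_k$ and $\phi_1,\dots,\phi_k$. The same holds for function values.

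We may assume that exactly $M$ calls are made. Choose the remaining vectors orthogonal to all queries and to the primal output $x$. Then $U^*x\in V_M$, and $\|x-U\bar x\|\ge\|U^*x-\bar x\|\ge R/3$. ∎

In each example we verify that, for all $x,y$,
$$\mathcal L(x,\bar y)-\mathcal L(\bar x,\bar y)\ge\mu\|x-\bar x\|,\qquad\mathcal L(\bar x,\bar y)-\mathcal L(\bar x,y)\ge\mu\|y-\bar y\|.\tag{12}$$
This gives both $S=\{(\bar x,\bar y)\}$ and inf-sharpness.

**Example 2 (the linear term).** Suppose $M=\lfloor\ell R/(96\mu)\rfloor\ge1$. Put $\lambda=1-12\mu/(\ell R)$, $\alpha=6\mu/R$ and $r=R/4$. Let $z$ be the positive multiple of $\sum_k\lambda^ke_k$ with norm $2r$, and define $Le_k=\frac\ell2(e_{k+1}-e_k)$. Then $\|L\|\le\ell$ and, for some $\beta\in\mathbb R$,
$$L^*z=-\alpha z,\qquad Lz=(\alpha/\lambda)z+\beta e_1 .$$
Let $K$ be the convex hull of $z$ and the closed ball $B(0,r)$, and set
$$f=\iota_K,\qquad g^*=\iota_K+\beta\langle e_1,\cdot\rangle,\qquad\bar x=\bar y=z .$$

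For $x\in B(0,r)$ we have $\langle z,z-x\rangle\ge2r^2\ge\frac R6\|z-x\|$. By homogeneity in $z-x$, the inequality $\langle z,z-x\rangle\ge\frac R6\|z-x\|$ extends to $K$. On $K$, the left sides in (12) equal $\alpha\langle z,z-x\rangle$ and $(\alpha/\lambda)\langle z,z-y\rangle$. So (12) holds, and $\|(z,z)\|\le R$.

The projection of $z$ onto $V_M$ has squared norm
$$4r^2(1-\lambda^{2M})\le8r^2M(1-\lambda)\le r^2 .$$
Hence $\operatorname{dist}(z,V_M)\ge\sqrt3\,r\ge R/3$, and $\langle w,z\rangle\le r\|w\|$ for $w\in V_M$. The last inequality shows that the projection of such a $w$ onto $K$ is its projection onto the ball, which is a multiple of $w$. The proximal points of $f$ and $g^*$ at $w$ are the projections of $w$ and $w-\tau\beta e_1$ onto $K$. Thus (b) holds, and this convex problem is a chain of length $M$.

The second example is a concave quadratic program on a simplex. A long step reveals at most one new vertex, as in lower bounds for linear minimization oracles (Jaggi, 2013), and a short step reveals none. The excess $R-2\mu/\rho$ leaves enough room to make such a problem inf-sharp.

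**Example 3 (the quadratic term).** Suppose $D=R-2\mu/\rho>0$ and $M=\lfloor(\ell D/(24\mu))^2\rfloor\ge1$. Put
$$r=\frac{2\mu}\rho+\frac D2,\qquad b=\frac{D}{8\sqrt M},$$
so that $r\ge R/2\ge D/2$ and $\ell b\ge3\mu$. Define
$$\bar x=re_{M+1},\qquad\bar y=b\sum_{k\le M}e_k+\frac D8e_{M+1}.$$
Let $\Sigma=\operatorname{conv}\{0,re_1,\dots,re_{M+1}\}$. Let $K$ be the convex hull of $\bar y$ and the cube $[0,b]^M\subset V_M$. Choose $0<p_1<\dots<p_{M+1}\le\mu D/(4r)$ and, writing $x_k=\langle x,e_k\rangle$, set
$$f(x)=\iota_\Sigma(x)+\sum_{k\le M+1}p_kx_k-\frac\rho2\|x\|^2,\qquad g^*=\iota_K,\qquad Lx=\ell\sum_{k\le M}x_ke_k+\frac{2\mu}rx_{M+1}e_{M+1}.$$
Then $f$ is $\rho$-weakly convex and weakly lsc. Also $\|L\|\le\ell$, since $2\mu/r\le4\mu/D\le\ell$. Finally, $\|(\bar x,\bar y)\|\le r+\sqrt2D/8\le R$ and $\operatorname{dist}(\bar x,V_M)=r\ge R/2$.

*Dual sharpness.* For $y$ in the cube, $\langle L\bar x,\bar y-y\rangle=\mu D/4\ge\mu\|\bar y-y\|$. By homogeneity, the second inequality in (12) holds on $K$.

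*Primal sharpness.* The function $\mathcal L(\cdot,\bar y)-\mu\|\cdot-\bar x\|$ is concave on $\Sigma$, so it suffices to check the vertices. We have
$$v:=\mathcal L(\bar x,\bar y)\le\frac{\mu D}2-\frac{\rho r^2}2,\qquad\frac{\rho r^2}2\ge\mu\Big(2r-\frac{2\mu}\rho\Big)=\mu r+\frac{\mu D}2 .$$
Hence $\mathcal L(0,\bar y)-v=-v\ge\mu r=\mu\|\bar x\|$. For $k\le M$,
$$\mathcal L(re_k,\bar y)-v\ge\ell br-\frac{\mu D}2\ge2\mu r\ge\mu\|re_k-\bar x\| .$$

*The chain property.* Let $w\in V_n$ with $n<M$. Clearly $Lw=L^*w\in V_n$. The orthogonal projection of $K$ onto $V_M$ is the cube, which lies in $K$. So the projection of $w$ onto $K$ is its projection onto the cube, and it belongs to $V_n$.

The objective defining $\operatorname{prox}_{\sigma f}(w)$ depends on the coordinates $k>n$ of $x\in\Sigma$ through
$$\sum_{k=n+1}^{M+1}\Big(p_kx_k+\frac12\Big(\frac1\sigma-\rho\Big)x_k^2\Big).$$
If $\sigma\rho\le1$, setting these coordinates to zero strictly decreases the sum unless they already vanish. If $\sigma\rho>1$, moving their total mass to coordinate $n+1$ strictly decreases it unless $x\in V_{n+1}$. Both operations preserve $\Sigma$. So every proximal point lies in $V_{n+1}$, and the problem is a chain of length $M$.

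**Theorem 3.** *For all $\ell,\mu,R>0$ and $\rho\ge0$,*
$$N(\ell,\rho,\mu,R)\ge\max\Big\{1,\ \frac{\ell R}{96\mu},\ \Big(\frac{\ell(R-2\mu/\rho)_+}{24\mu}\Big)^2\Big\}.$$
*Together with Theorem 2, this proves (2).*

**Proof.** One call is needed to distinguish $f=\iota_{\{Re_1\}}$ from $f=\iota_{\{-Re_1\}}$ when $L=0$ and $g^*=\iota_{\{0\}}$. If either of the other two quantities is at least $1$, Example 2 or Example 3 gives a chain whose length $M$ is its integer part. Lemma 3 then gives $N\ge M+1$. ∎

**Remark 2.** Long steps are necessary as soon as $R=2\mu/\rho$. Take $L=0$ and $g^*=\iota_{\{0\}}$, and let $f=-\frac\rho2\|\cdot\|^2$ on the segment $[0,Re_{M+1}]$ and $+\infty$ elsewhere. Then (12) holds at $(Re_{M+1},0)$, and every short proximal step at a point of $V_M$ returns $0$. Since $M$ is arbitrary, the proof of Lemma 3 shows that no finite budget suffices with short steps alone.

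The lower bounds of this section concern deterministic methods in high dimension. We do not prove them for randomized methods.
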